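# Ordered Disjunction and Unsatisfiable Options: A Uniqueness Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program with ordered disjunction (LPOD) ranks the alternatives in each rule head, and its semantics must turn these rankings into a choice among answer sets. An old objection to the original semantics is that an option which cannot be satisfied may change the outcome. We observe that the four-valued semantics of Charalambidis, Rondogiannis and Troumpoukis, designed in part to meet this objection, is also open to it. We then combine insensitivity to unsatisfiable options with three postulates that the inclusion, Pareto and four-valued semantics all satisfy. On finite propositional programs in which no ordered rule has a body that depends on default negation, *exactly one* semantics satisfies the four postulates. It compares two answer sets on the rules at which their derivations first diverge. On the class of all stratified programs, *no* semantics satisfies them. We also prove that the unique semantics cannot be obtained by labelling answer sets with truth values and minimizing a fixed order, if the labelling respects renaming, is unaffected by constraints, and is either unique or finite-valued. The semantics is nevertheless determined by the models of the program in a four-valued logic.

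**Keywords:** Ordered Disjunction, Answer Sets, Preferences, Axiomatic Characterization, Many-Valued Logic.

## 1 Introduction

In a logic program with ordered disjunction (Brewka 2002; Brewka et al. 2004), a rule head $C_1\times\cdots\times C_n$ asks for the first of the options $C_1,\ldots,C_n$ that can be had. The answer sets of such a program are well understood (Cabalar 2011). There is no comparable agreement on which of them should be *preferred*. The inclusion, cardinality, Pareto and penalty-sum criteria give four different results on one small program (Lee and Yang 2018).

Two anomalies were noticed early. Brewka et al. (2004) pointed out that inserting an unsatisfiable option into a head may change the inclusion-preferred answer sets. Balduccini and Mellarkod (2003) found programs in which a subordinate preference appears to cancel the preference it depends on. Charalambidis et al. (2021) addressed both anomalies with a model-theoretic semantics, which marks bypassed options with a truth value $F^*$ and minimizes the set of marked atoms. It gives the intended results on the published examples. As we show in Section 3, however, it too is sensitive to unsatisfiable options.

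We therefore ask: *Which semantics for LPODs are insensitive to unsatisfiable options, and can they be obtained by adding truth values?* We formulate insensitivity as a postulate and combine it with three others, all satisfied by the inclusion, Pareto and $F^*$ semantics. Programs are finite and propositional throughout. Our contributions are the following.

- **Uniqueness.** Call a program *×-positive* if the bodies of its ordered rules do not depend on default negation. On these programs exactly one semantics satisfies the postulates (Theorem 1), and it differs from the three just mentioned. The postulates say nothing about priorities between rules or about treating rules symmetrically. Both follow from them.

- **Impossibility.** On stratified programs the postulates are inconsistent. On arbitrary programs they remain inconsistent when transitivity of preference is weakened to acyclicity (Theorem 2). On stratified programs, this weakening restores consistency (Proposition 2).

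- **The limits of additional truth values.** Consider semantics that label answer sets with truth values and minimize a fixed order, where the labelling respects renaming and is unaffected by constraints. If each answer set has one label, as in the $F^*$ semantics, no set of truth values, finite or infinite, meets the postulates. If several labels are allowed, no finite set does. This holds even when default negation is confined to constraints (Theorem 3).

- **A logical characterization.** The new semantics is determined by the set of models of the program in a four-valued logic. This logic keeps the truth table for $\times$ of Charalambidis et al. (2021), but its models describe comparisons between answer sets (Theorem 4).

Section 2 gives the background, Section 3 the postulates, and Section 4 an informal account of why they are so restrictive. Sections 5 to 7 state the results, and Section 8 discusses related work. The proofs are in the appendices.

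## 2 Background on LPODs

We fix an infinite set of atoms.

**Definition 1.** An *LPOD* is a finite set of rules $R$ of the form
$$C_1\times\cdots\times C_n\leftarrow A_1,\ldots,A_m,\ \mathit{not}\ B_1,\ldots,\mathit{not}\ B_k$$
where $n,m,k\ge0$ and the $C_i$, $A_j$, $B_l$ are atoms. The $C_i$ are the *options* of $R$. The body is given by the sets $\mathit{pos}(R)=\{A_1,\ldots,A_m\}$ and $\mathit{neg}(R)=\{B_1,\ldots,B_k\}$. The rule is a *constraint* if $n=0$, *ordered* if $n\ge2$, and a *fact* if $n\ge1$ and $m=k=0$.

We write $\mathit{At}(P)$ for the set of atoms of $P$. A strongly negated atom $\neg A$ can be treated as a new atom, together with the constraint $\leftarrow A,\neg A$.

**Definition 2.** A rule $R$ is *applicable* in a set $X$ of atoms if $\mathit{pos}(R)\subseteq X$ and $\mathit{neg}(R)\cap X=\emptyset$. The set $X$ is a *model* of $P$ if every rule of $P$ applicable in $X$ has an option in $X$. For such a rule, the *degree* $\deg_X(R)$ is the least $i$ with $C_i\in X$, and this $C_i$ is the *choice* $\mathit{ch}_X(R)$. A model $X$ is an *answer set* if it is the least model of the definite program
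$$P^X=\{\mathit{ch}_X(R)\leftarrow \mathit{pos}(R)\mid R\in P\text{ is applicable in }X\}.$$

This is the definition of Brewka et al. (2004), with the reduct stripped of rules that can never fire. We write $\mathit{AS}(P)$ for the set of answer sets. If $K$ is a set of constraints, then $\mathit{AS}(P\cup K)$ consists of the answer sets of $P$ that are models of $K$. The *stage* of an atom in the least model of a definite program is the first iteration of the immediate consequence operator that produces it.

**Definition 3.** Let $X,Y\in\mathit{AS}(P)$. A rule is *common* to $X$ and $Y$ if it is applicable in both. A common rule $R$ *favours $Y$ over $X$* if $\deg_Y(R)<\deg_X(R)$, and is *tied* if the degrees are equal. An answer set is *ideal* if every rule applicable in it has degree 1.

We will use the following observation repeatedly.

> (∗) Let $C$ be the first option of a common rule that belongs to $X\cup Y$. The rule favours $Y$ if $C\in Y\setminus X$, and favours $X$ if $C\in X\setminus Y$. Otherwise it is tied, and both answer sets choose $C$.

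**Definition 4.** An LPOD is:

- *positive* if $\mathit{not}$ occurs only in constraints;
- *×-positive* if there is a set $\Lambda$ of atoms, called a *base*, such that every rule $R$ that is ordered or has an option in $\Lambda$ satisfies $\mathit{neg}(R)=\emptyset$ and $\mathit{pos}(R)\subseteq\Lambda$;
- *stratified* if there is a map $\lambda$ from atoms to natural numbers such that $\lambda(C)\ge\lambda(A)$ and $\lambda(C)>\lambda(B)$ for every rule $R$, every option $C$ of $R$, every $A\in\mathit{pos}(R)$ and every $B\in\mathit{neg}(R)$.

Positive programs are ×-positive. So is any normal program extended with ordered facts. By a *class* we mean one of these three classes or the class of all LPODs. Each is closed under adding and removing constraints, deleting body literals, and deleting options.

We refer to three existing semantics. The first two give degree 1 to inapplicable rules.

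- $Y$ is *Pareto-preferred* to $X$ if no rule has a greater degree in $Y$ than in $X$, and some rule has a smaller one.
- $Y$ is *inclusion-preferred* to $X$ if, at the least $i$ for which their sets of rules of degree $i$ differ, the set for $Y$ contains the set for $X$.
- The *$F^*$ semantics* extends each answer set uniquely to an interpretation with values $F<F^*<T$ (Charalambidis et al. 2021, Lemmas 5 and 6). The atoms with value $F^*$ form the least set $X^*$ with the following property: if $\mathit{neg}(R)\cap X=\emptyset$ and $\mathit{pos}(R)\subseteq X\cup X^*$, then $X^*$ contains each option $C_j$ of $R$ such that $C_1,\ldots,C_j\notin X$. Then $Y$ is preferred to $X$ if $Y^*\subsetneq X^*$.

In all three cases we let constraints simply discard answer sets.

## 3 Unsatisfiable Options and Four Postulates

### 3.1 The Problem Persists

**Example 1.** The following example is due to Balduccini and Mellarkod (2003). We use the reading given by Charalambidis et al. (2021).
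$$\mathtt{mercedes}\times\mathtt{bmw}.\qquad \mathtt{gas}\times\mathtt{diesel}\leftarrow\mathtt{mercedes}.\qquad \leftarrow\mathtt{gas}.$$
Both $\{\mathtt{mercedes},\mathtt{diesel}\}$ and $\{\mathtt{bmw}\}$ are inclusion- and Pareto-preferred. If the unsatisfiable option $\mathtt{gas}$ is deleted from the second rule, only the first remains preferred. This anomaly is therefore also a case of sensitivity to unsatisfiable options.

The $F^*$ semantics handles Example 1 as intended, but not the next one.

**Example 2.** I prefer fish to meat. I prefer white wine with fish and red wine with meat. There is no fish.
$$\mathtt{fish}\times\mathtt{meat}.\qquad \mathtt{white}\times\mathtt{red}\leftarrow\mathtt{fish}.\qquad \mathtt{red}\times\mathtt{white}\leftarrow\mathtt{meat}.\qquad\leftarrow\mathtt{fish}.$$
The answer sets are $Y=\{\mathtt{meat},\mathtt{red}\}$ and $X=\{\mathtt{meat},\mathtt{white}\}$. The value $F^*$ of $\mathtt{fish}$ propagates through the second rule, so $Y^*=\{\mathtt{fish},\mathtt{white}\}$ and $X^*=\{\mathtt{fish},\mathtt{red}\}$. Hence meat with white wine is among the most preferred answer sets. After $\mathtt{fish}$ is deleted from the first rule, it no longer is. The same happens if the constraint is replaced by the fact $\neg\mathtt{fish}$.

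### 3.2 The Postulates

An atom $A$ is *forbidden* in $P$ if $P$ contains the constraint $\leftarrow A$. It is *settled* in $P$ if $P$ contains both the constraint $\leftarrow\mathit{not}\ A$ and a fact whose first option is $A$. A settled atom is thus derived unconditionally in every answer set.

**Definition 5.** A *semantics* for a class assigns to each program $P$ of the class a set $\sigma(P)\subseteq\mathit{AS}(P)$ of preferred answer sets. We consider the following postulates, with $P$ ranging over the class.

- **(O) Order.** For each constraint-free $P$ there is a strict partial order $<_P$ on $\mathit{AS}(P)$ such that, for every finite set $K$ of constraints, $\sigma(P\cup K)$ is the set of $<_P$-minimal members of $\mathit{AS}(P\cup K)$.

- **(I) Ideal answer sets.** If $Y$ is an ideal answer set of $P$, then $Y\in\sigma(P)$. If moreover some rule favours $Y$ over an answer set $X$, then $X\notin\sigma(P)$.

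- **(S) Settled conditions.** $\sigma(P)$ does not change if we delete, from the bodies of rules other than constraints, any positive occurrences of settled atoms and any literals $\mathit{not}\ A$ with $A$ forbidden.

- **(U) Unsatisfiable options.** $\sigma(P)$ does not change if we delete from heads any occurrences of forbidden atoms, provided no head becomes empty.

The order in (O) may depend on $P$ in any way, including on its syntax and on the names of its atoms. It is determined by $\sigma$, since constraints can isolate any two answer sets.

The three semantics of Section 2 satisfy (O) by construction. They satisfy (I) because ideal answer sets are exactly those in which all degrees are 1, and also exactly those with $X^*=\emptyset$. They satisfy (S) because its deletions change neither the answer sets, nor the degrees, nor the sets $X^*$. By Examples 1 and 2, each of them fails (U).

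## 4 An Informal Overview

It may seem that (U) could be secured for any semantics by deleting unsatisfiable options before applying it. This repair can destroy (O), because which options are unsatisfiable depends on the constraints. Together, the two postulates have strong consequences.

**Example 3.** Consider the program:
$$\begin{array}{l}\mathtt{mercedes}\times\mathtt{bmw}.\\ \mathtt{car}\leftarrow\mathtt{mercedes}.\qquad\mathtt{car}\leftarrow\mathtt{bmw}.\\ \mathtt{red}\times\mathtt{blue}\leftarrow\mathtt{car}.\\ \leftarrow\mathtt{mercedes},\mathtt{red}.\end{array}$$
One rule favours a blue Mercedes, and another favours a red BMW. The postulates decide between them.

Replace the first rule by $\mathtt{mercedes}\times\mathtt{bicycle}\times\mathtt{bmw}$. This creates the answer set $\{\mathtt{bicycle}\}$, in which the colour rule is not applicable. If only the blue Mercedes and the bicycle are available, then $\mathtt{red}$ can be deleted, and the blue Mercedes becomes ideal and wins. If only the bicycle and the red BMW are available, then $\mathtt{mercedes}$ can be deleted, and the bicycle becomes ideal and wins. By transitivity the blue Mercedes beats the red BMW. By (U), it does so in the original program too.

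Thus a preference takes priority over those that depend on it. This suggests a way to compare two answer sets. We derive them side by side, firing a rule only when both make the same choice in it. When no further atom can be derived, we inspect the rules that are ready to fire but on which the two disagree. An answer set wins if all these rules favour it.

The bicycle argument shows that every semantics satisfying the postulates must accept these verdicts. The other half of the uniqueness theorem shows that it can accept no others. If a semantics ever overrules one of the inspected rules, inserting and deleting options transfers this decision to a program whose relevant rules are facts over new atoms. There it contradicts transitivity.

## 5 The Divergence Semantics and Its Uniqueness

**Definition 6.** Let $X,Y$ be answer sets of an LPOD $P$. Their *core* $H_P(X,Y)$ is the least model of
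$$\{\mathit{ch}_X(R)\leftarrow\mathit{pos}(R)\mid R\in P\text{ is common to }X,Y\text{ and tied}\}.$$
A rule $R$ is *reached* if it is common and $\mathit{pos}(R)\subseteq H_P(X,Y)$. We write $Y\sqsubseteq_P X$ if no reached rule favours $X$ over $Y$. We write $Y\sqsubset_P X$ if, in addition, some reached rule favours $Y$ over $X$. The *divergence semantics* is
$$\delta(P)=\{X\in\mathit{AS}(P)\mid\text{there is no }Y\in\mathit{AS}(P)\text{ with }Y\sqsubset_P X\}.$$

The core is symmetric in $X$ and $Y$ and is contained in $X\cap Y$. Hence $\sqsubset_P$ is the strict part of $\sqsubseteq_P$. Two given answer sets can be compared in polynomial time. Facts are always reached, so $\sqsubset_P$ is the Pareto order when all ordered rules are facts.

**Example 4.** In Example 1 the core is empty, and the first rule decides for the Mercedes. The same holds for the blue Mercedes and the red BMW of Example 3. In Example 2 the core is $\{\mathtt{meat}\}$, so the third rule is reached and decides for red wine.

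We first record the deletions that do not affect a given pair of sets.

**Definition 7.** Let $X,Y$ be sets of atoms. Relative to $X,Y$:

- a *head simplification* of $P$ deletes from heads some occurrences of atoms outside $X\cup Y$, so that no head becomes empty;
- a *body simplification* of $P$ deletes, from the bodies of rules other than constraints, some literals $\mathit{not}\ A$ with $A\notin X\cup Y$, and some positive occurrences of atoms of $X\cap Y$ that are first options of facts of $P$.

**Lemma 1.** Let $P'$ be a head or body simplification of $P$ relative to $X,Y$. Each of $X,Y$ is an answer set of $P$ iff it is an answer set of $P'$. If both are, then $Y\sqsubseteq_P X$ iff $Y\sqsubseteq_{P'}X$.

**Lemma 2.** Let $P$ be ×-positive.

1. If $X\sqsubseteq_P Y$ and $Y\sqsubseteq_P X$, then every ordered rule applicable in $X$ is common and tied.
2. The relation $\sqsubseteq_P$ is transitive.

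These two lemmas will show that $\delta$ satisfies the postulates. The next two concern an arbitrary semantics $\sigma$ for any class, and a constraint-free program $P$ of that class with answer sets $X,Y$.

**Lemma 3.** Let $\sigma$ satisfy (O). Suppose that $P'$ is a head simplification of $P$ relative to $X,Y$ and $\sigma$ satisfies (U), or that it is a body simplification and $\sigma$ satisfies (S). Then $Y<_P X$ iff $Y<_{P'}X$.

Let $\mathit{skip}(Y)$ be the set of atoms that stand before position $\deg_Y(R)$ in some rule $R$ applicable in $Y$. We write $Y\rightsquigarrow X$ if $\mathit{skip}(Y)\cap X=\emptyset$ and some rule favours $Y$ over $X$.

**Lemma 4.** Let $\sigma$ satisfy (I) and (U). There is a set $K$ of constraints with $\mathit{AS}(P\cup K)=\{X,Y\}$ such that:

1. if $\mathit{skip}(Y)\cap X=\emptyset$, then $Y\in\sigma(P\cup K)$;
2. if $Y\rightsquigarrow X$, then $X\notin\sigma(P\cup K)$.

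In particular, if $\sigma$ also satisfies (O), then $Y\rightsquigarrow X$ implies $Y<_P X$.

The following are the two main steps. In both, $\sigma$ satisfies all four postulates on the ×-positive programs, or on the positive programs. Again $P$ is a constraint-free program of the class, with answer sets $X,Y$.

**Lemma 5.** If $Y\sqsubset_P X$, then $Y<_P X$.

**Lemma 6.** If $Y<_P X$, then $Y\sqsubseteq_P X$.

We can now state the main result.

**Theorem 1.** The divergence semantics is the only semantics for ×-positive LPODs that satisfies (O), (I), (S) and (U). The same is true for the class of positive LPODs.

None of the postulates can be dropped.

**Proposition 1.** For each of the four postulates, some semantics for ×-positive LPODs violates it and satisfies the other three.

## 6 Preferences That Depend on Default Negation

One would like to extend Theorem 1 to all LPODs. This is impossible, even if uniqueness and (S) are given up. Let (O⁻) be the weakening of (O) in which $<_P$ need only be acyclic. An element of a set is still called minimal if no element of that set is below it.

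**Theorem 2.**

1. No semantics for stratified LPODs satisfies (O), (I) and (U).
2. No semantics for all LPODs satisfies (O⁻), (I) and (U).

Appendix B also notes that the second obstruction arises with classical disjunction in place of default negation. For stratified programs, transitivity is the only property that has to be given up.

**Proposition 2.** On stratified LPODs the divergence semantics satisfies (O⁻), (I), (S) and (U). In particular, a stratified program that has an answer set has a preferred one.

## 7 The Logical Status of the Divergence Semantics

### 7.1 What Additional Truth Values Cannot Do

The approach of Charalambidis et al. (2021) stores preferential information inside each answer set and compares the results without consulting the program. The following definition abstracts this approach. It places no restriction on the logic that produces the truth values.

**Definition 8.** Let $V$ be a set of truth values. A *label* is a function from a finite set of atoms to $V$. A semantics $\sigma$ is *$V$-labelled* if there are a strict partial order $\lhd$ on labels and, for each constraint-free $P$ of its class and each $X\in\mathit{AS}(P)$, a nonempty set $\mathcal M(P,X)$ of labels with domain $\mathit{At}(P)$, such that:

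1. $\mathcal M(\pi P,\pi X)=\{M\circ\pi^{-1}\mid M\in\mathcal M(P,X)\}$ for every permutation $\pi$ of the atoms;
2. for every finite set $K$ of constraints, an answer set $X$ of $P\cup K$ belongs to $\sigma(P\cup K)$ iff $\mathcal M(P,X)$ contains a $\lhd$-minimal member of $\bigcup_{Y\in\mathit{AS}(P\cup K)}\mathcal M(P,Y)$.

It is *uniquely $V$-labelled* if the sets $\mathcal M(P,X)$ can be taken to be singletons.

The $F^*$ semantics is uniquely $\{F,F^*,T\}$-labelled. In general, $\lhd$ need not compare labels atom by atom, and need not be invariant under renaming.

**Theorem 3.** On the class of positive LPODs:

1. no uniquely $V$-labelled semantics satisfies (I), (S) and (U), whatever the set $V$;
2. if $V$ is finite, no $V$-labelled semantics satisfies (I) and (U).

Hence no choice of further truth values or of a different order turns the $F^*$ semantics into a semantics of the same form that satisfies the postulates.

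Nor can $\delta$ be recovered in some other way from the four-valued models of Charalambidis et al. (2021). In their logic, the first three rules of Example 3 force $\mathtt{car}$ to have value $T$. Replacing the colour rule by the fact $\mathtt{red}\times\mathtt{blue}$ therefore preserves the models. Under $\delta$, however, it makes the red BMW preferred as well.

### 7.2 A Four-Valued Characterization

We keep the values $F<F^*<T^*<T$ of Charalambidis et al. (2021), their reading of conjunction as minimum, and their operation
$$u\times v=\begin{cases}v&\text{if }u=F^*,\\ u&\text{otherwise.}\end{cases}$$
We change the other two connectives:
$$\mathit{not}\ u=\begin{cases}T&\text{if }u=F^*,\\ F&\text{otherwise,}\end{cases}\qquad\qquad (u\leftarrow v)=\begin{cases}F&\text{if }v=T\text{ and }u\le F^*,\\ T&\text{otherwise.}\end{cases}$$
An empty body has value $T$, and an empty head has value $F^*$. A *four-valued model* of $P$ is an assignment of values to all atoms under which every rule of $P$ has value $T$.

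For $H\subseteq X\cap Y$, let $[H,X,Y]$ be the assignment that gives $T$ to the atoms of $H$, $T^*$ to those of $Y\setminus X$, $F$ to those of $X\setminus H$, and $F^*$ to those outside $X\cup Y$. Thus $F^*$ marks the options that are unavailable when only $X$ and $Y$ are considered.

**Theorem 4.** Let $P$ be any LPOD.

1. $X$ is an answer set of $P$ iff $[X,X,X]$ is a four-valued model of $P$ and no $[H,X,X]$ with $H\subsetneq X$ is one.
2. For answer sets $X,Y$, we have $Y\sqsubseteq_P X$ iff $[H,X,Y]$ is a four-valued model of $P$ for some $H\subseteq X\cap Y$.

Consequently $\delta(P)$ depends only on the set of four-valued models of $P$.

The models of a union of programs are the common models of its parts. Programs with the same four-valued models can therefore replace each other in any larger program without affecting $\delta$.

## 8 Related and Future Work

The closest work is that of Charalambidis et al. (2021), from which we take the problem and the operation $\times$. Charalambidis et al. (2022) proved that strong equivalence under the $F^*$ semantics coincides with equivalence in its four-valued logic. Faber et al. (2008) had characterized strong equivalence for the original criteria. These papers study given semantics, whereas Theorems 1 to 3 quantify over semantics. We know of no earlier uniqueness theorem of this kind for LPODs. Theorem 4(1) adapts the here-and-there characterizations of Pearce (1996) and Cabalar (2011).

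Comparing answer sets through rules applied in both goes back to CR-Prolog₂ (Balduccini and Mellarkod 2003; see also Lee and Yang 2018). Brewka and Eiter (1999) proposed principles for programs with explicit priorities on rules. Characterizing a semantics by the transformations it admits is the method of Brass and Dix (1997), and (S) adapts the *success* and *positive reduction* transformations of Brass et al. (2001).

The order $\sqsubset_P$ has relatives in the theory of conditional preferences. The ordering queries of Boutilier et al. (2004) and an order studied by Wilson (2004) compare outcomes on the topmost variables at which they differ in a dependency graph. The priority operators of Andréka et al. (2002) are similar, and have an axiomatic characterization. Those orders are defined from a fixed acyclic graph. Here programs may be recursive, atoms may have several derivations, and the priorities themselves are forced by the postulates. Exponentially long improving sequences, which we use for Theorem 3(2), are also familiar from Boutilier et al. (2004).

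Postulate (U) plays the role of independence of irrelevant alternatives (Arrow 1963). The intersection step in Lemma 6 is the classical argument on decisive coalitions (see Sen 1970; Weymark 1984), and Theorem 2(2) uses a Condorcet cycle. A rule differs from a voter in that it may be inapplicable in some outcomes. Lemma 5 exploits this, in a way reminiscent of arguments about variable populations (Broome 2004).

Several questions remain. Some natural restriction of (U) might single out a transitive semantics for all stratified programs. Theorem 3 does not exclude logics with infinitely many values and several labels per answer set. Finally, Theorem 4 gives only a sufficient condition for strong equivalence under $\delta$, and an exact one would be useful.

## Appendix A Proofs of Section 5

**Proof of Lemma 1.** A rule of $P$ is applicable in $X$ iff its image in $P'$ is. The two rules have the same first option in $X$, if any. So $X$ is a model of $P$ iff it is a model of $P'$.

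In that case $P^X$ and $P'^X$ are equal after a head simplification. After a body simplification they differ only in body atoms that are facts of both reducts. Their least models therefore agree. The same applies to $Y$.

Now let $X,Y$ be answer sets. By (∗), a common rule and its image favour the same answer set, or are both tied with the same choice. The definite programs defining the two cores again differ only in body atoms that are facts of both. So the cores agree and contain every deleted positive body atom. Hence a rule is reached iff its image is, and the last claim follows. ∎

**Proof of Lemma 2.** Let $\Lambda$ be a base of $P$.

(1) Let $H=H_P(X,Y)$. By assumption, every reached rule is tied. We show $X\cap\Lambda\subseteq H$ by induction on stages in $P^X$. Suppose $C\in X\cap\Lambda$ is first derived through the rule $R$. Then $\mathit{neg}(R)=\emptyset$, and $\mathit{pos}(R)$ consists of atoms of $X\cap\Lambda$ of earlier stage. So $\mathit{pos}(R)\subseteq H$. Thus $R$ is reached, hence tied, and $C\in H$.

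An ordered rule applicable in $X$ has no negative literals, and its body lies in $X\cap\Lambda\subseteq H$. It is therefore reached, and so tied.

(2) Let $Z\sqsubseteq_P Y\sqsubseteq_P X$, and put $G=H_P(Z,Y)\cap H_P(Y,X)$. A rule $R$ with $\mathit{neg}(R)=\emptyset$ and $\mathit{pos}(R)\subseteq G$ is reached for both pairs, so
$$\deg_Z(R)\le\deg_Y(R)\le\deg_X(R).\tag{A1}$$
We show $H_P(Z,X)\cap\Lambda\subseteq G$ by induction on stages. Suppose $C\in H_P(Z,X)\cap\Lambda$ is first derived through a rule $R$ that is tied for $Z,X$. Then $\mathit{neg}(R)=\emptyset$, and $\mathit{pos}(R)\subseteq G$ by the induction hypothesis. So (A1) holds, with equalities. Thus $R$ is tied for both pairs with choice $C$, and $C\in G$.

It follows that (A1) holds for every ordered rule reached for $Z,X$. A common rule that is not ordered is tied. Hence $Z\sqsubseteq_P X$. ∎

For the next two proofs, let $K$ consist of the following constraints:

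- $\leftarrow A$, for each $A\in\mathit{At}(P)\setminus(X\cup Y)$;
- $\leftarrow\mathit{not}\ A$, for each $A\in X\cap Y$;
- for each $W\subseteq\mathit{At}(P)$ other than $X$ and $Y$, the constraint with positive body $W$ and negative body $\mathit{At}(P)\setminus W$.

Among the subsets of $\mathit{At}(P)$, exactly $X$ and $Y$ are models of $K$.

**Proof of Lemma 3.** By Lemma 1, $\mathit{AS}(P\cup K)=\mathit{AS}(P'\cup K)=\{X,Y\}$. The deletions that turn $P\cup K$ into $P'\cup K$ are permitted by (U) in the first case, and by (S) in the second. Hence $\sigma(P\cup K)=\sigma(P'\cup K)$. By (O), each of $Y<_P X$ and $Y<_{P'}X$ says that $X$ is not in this set. ∎

**Proof of Lemma 4.** Suppose $\mathit{skip}(Y)\cap X=\emptyset$. From each rule $R$ applicable in $Y$, delete the options before position $\deg_Y(R)$, and call the result $P'$. The deleted atoms lie outside $X\cup Y$. So $X,Y$ remain answer sets by Lemma 1, and $\sigma(P\cup K)=\sigma(P'\cup K)$ by (U). In $P'\cup K$ the answer set $Y$ is ideal. By (∗), a rule that favoured $Y$ over $X$ still does. Both claims now follow from (I). ∎

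In the next two proofs, options are inserted only into ordered rules and facts, and negative literals are added only to rules that already have one. These operations preserve both ×-positivity and positivity. So do adding and removing facts.

**Proof of Lemma 5.** Let $H=H_P(X,Y)$, and let $z$ be a new atom. Every reached rule is tied or favours $Y$, and at least one favours $Y$. Form $P'$ as follows:

- in each reached rule $R$ that favours $Y$, insert $z$ immediately after position $\deg_Y(R)$;
- add $\mathit{not}\ z$ to each rule $R$ that is not reached and has $\mathit{neg}(R)\ne\emptyset$.

A head simplification followed by a body simplification, both relative to $X,Y$, turns $P'$ into $P$. By Lemmas 1 and 3, $X$ and $Y$ are answer sets of $P'$, and it suffices to prove $Y<_{P'}X$.

Put $Z=H\cup\{z\}$. We claim that the rules of $P'$ applicable in $Z$ are exactly the images of the reached rules.

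- The image of a reached rule is applicable. Its positive body lies in $H$, and its negative body avoids $X\supseteq H$ and $z$.
- The image of an unreached rule with a negative literal is blocked by $\mathit{not}\ z$.
- An unreached rule without negative literals has a body atom outside $H$, since otherwise it would be common and reached. This atom is not $z$.

Next we determine the choices of $Z$ in the image of a reached rule $R$.

*Case 1: $R$ is tied.* The common choice belongs to $H$. The earlier options lie outside $X$ and differ from $z$. So $Z$ makes the same choice.

*Case 2: $R$ favours $Y$.* The options before $z$ lie outside $X$, because $\deg_Y(R)<\deg_X(R)$. So $Z$ chooses $z$.

Thus $Z$ is a model of $P'$. Its reduct consists of those rules defining $H$ whose bodies lie in $H$, and of one or more rules deriving $z$ from subsets of $H$. The least model of this reduct is $Z$. So $Z\in\mathit{AS}(P')$.

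The two cases also show that $\mathit{skip}(Z)\cap X=\emptyset$. In $P'$, the set $\mathit{skip}(Y)$ is disjoint from $Y\supseteq H$ and does not contain $z$. So $\mathit{skip}(Y)\cap Z=\emptyset$. A rule in which $z$ was inserted favours $Y$ over $Z$, and $Z$ over $X$. Hence $Y\rightsquigarrow Z\rightsquigarrow X$ in $P'$. Lemma 4 and transitivity give $Y<_{P'}X$. ∎

**Proof of Lemma 6.** Suppose that $Y<_P X$, but some reached rule favours $X$. Among all such triples $(P,X,Y)$, choose one in which the fewest distinct atoms occur in positive bodies. Let $\Lambda$ be a base of $P$, and let $H=H_P(X,Y)$.

*Step 1: Some fact of $P$ favours $X$.*

A reached rule that favours $X$ is ordered. So it has no negative literals, and its body lies in $H\cap\Lambda$. Suppose it is not a fact. Then some atom of $H\cap\Lambda$ occurs in a positive body. Let $A$ be such an atom of least stage in the construction of $H$, first derived through the tied rule $R$.

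Since $A\in\Lambda$, we have $\mathit{neg}(R)=\emptyset$ and $\mathit{pos}(R)\subseteq\Lambda$. Any atom of $\mathit{pos}(R)$ would lie in $H\cap\Lambda$ and have an earlier stage than $A$. So $R$ is a fact.

Delete the options of $R$ that precede its choice $A$. Then delete $A$ from all positive bodies. These are a head and a body simplification relative to $X,Y$. By Lemmas 1 and 3, they produce a counterexample with fewer atoms in positive bodies, a contradiction.

*Step 2: Winning sets.*

Let $R_1,\ldots,R_m$ be the facts of $P$, and let $J$ be the set of its other rules. Call an atom *new* if it is not in $\mathit{At}(P)$. For a finite set $W$ of new atoms, obtain $J[W]$ from $J$ by adding all literals $\mathit{not}\ w$, $w\in W$, to each rule that has a negative literal. Every rule of $J$ has a nonempty body. Consequently, no rule of $J[W]$ is applicable in a nonempty subset of $W$.

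Let $y=(y_1,\ldots,y_m)$ and $x=(x_1,\ldots,x_m)$ list $2m$ distinct new atoms, and let $\bar y,\bar x$ be the corresponding sets. For $N\subseteq\{1,\ldots,m\}$ put
$$Q_N(y,x)=J[\bar y\cup\bar x]\ \cup\ \{\,y_i\times x_i\mid i\in N\,\}\ \cup\ \{\,x_i\times y_i\mid i\notin N\,\}.$$
Both $\bar y$ and $\bar x$ are answer sets of this program. Call $N$ *winning* if $\bar y<_{Q_N(y,x)}\bar x$ for every such choice of $y$ and $x$.

The empty set is not winning. Indeed, in $Q_\emptyset(y,x)$ we have $\bar x\sqsubset\bar y$, and so $\bar x<\bar y$ by Lemma 5.

If $N$ is winning and $\rho$ is a permutation of $\{1,\ldots,m\}$, then $\rho(N)$ is winning. Indeed, $Q_{\rho(N)}(y,x)$ and $Q_N(y\circ\rho,x\circ\rho)$ are the same set of rules, and reindexing does not change $\bar y$ or $\bar x$.

*Step 3: The set $N_0=\{i\mid\deg_Y(R_i)\le\deg_X(R_i)\}$ is winning.*

Let $y,x$ be arbitrary. Form $P'$ from $P$ by replacing $J$ with $J[\bar y\cup\bar x]$ and making two insertions in each $R_i$. Insert $y_i$ immediately before the original position $\deg_Y(R_i)$, and $x_i$ immediately after the original position $\deg_X(R_i)$. If both go into the same gap, put $x_i$ first. Then $y_i$ precedes $x_i$ exactly when $i\in N_0$.

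By Lemmas 1 and 3, $X,Y\in\mathit{AS}(P')$ and $Y<_{P'}X$. The sets $\bar y$ and $\bar x$ are also answer sets of $P'$, and only the $m$ facts are applicable in them. Each fact favours $\bar y$ over $Y$, and $X$ over $\bar x$. So $\bar y\sqsubset_{P'}Y$ and $X\sqsubset_{P'}\bar x$. By Lemma 5,
$$\bar y<_{P'}Y<_{P'}X<_{P'}\bar x.$$
Deleting all original options from the facts of $P'$ is a head simplification relative to $\bar x,\bar y$. Its result is $Q_{N_0}(y,x)$. Transitivity and Lemma 3 prove the claim.

*Step 4: If $N$ and $N'$ are winning, so is $N\cap N'$.*

Given $y,x$, take $m$ further distinct new atoms $u=(u_1,\ldots,u_m)$. Let $Q$ consist of $J[\bar y\cup\bar u\cup\bar x]$ and the facts
$$\begin{array}{ll}y_i\times u_i\times x_i&\text{for }i\in N\cap N',\\ x_i\times y_i\times u_i&\text{for }i\in N\setminus N',\\ u_i\times x_i\times y_i&\text{for }i\in N'\setminus N,\\ x_i\times u_i\times y_i&\text{for }i\notin N\cup N'.\end{array}$$
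Deleting all options $x_i$ and all literals $\mathit{not}\ x_i$ from $Q$ gives $Q_N(y,u)$. Doing the same with the $y_i$ gives $Q_{N'}(u,x)$, and with the $u_i$ gives $Q_{N\cap N'}(y,x)$.

By Lemma 3, the first two reductions yield $\bar y<_Q\bar u$ and $\bar u<_Q\bar x$. Hence $\bar y<_Q\bar x$. The third reduction then shows that $N\cap N'$ is winning.

*Conclusion.* By Step 1, $N_0$ omits some index. The intersection of the sets $\rho(N_0)$, over all permutations $\rho$, is therefore empty. By Steps 2 to 4 this intersection is winning, whereas the empty set is not. ∎

**Proof of Theorem 1.** We first check that $\delta$ satisfies the postulates.

(O): By Lemma 2(2), $\sqsubset_P$ is a strict partial order. Constraints are not applicable in answer sets, so they do not affect the comparison of two answer sets that satisfy them.

(I): If $Y$ is ideal, no rule favours another answer set over $Y$. So $Y\sqsubseteq_P X$ for all answer sets $X$, and $Y\in\delta(P)$. A rule that favours $Y$ over $X$ is ordered, applicable in $X$, and not tied. If there is one, Lemma 2(1) excludes $X\sqsubseteq_P Y$, and so $Y\sqsubset_P X$.

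(S) and (U): The deletions leave the constraints intact. So every answer set of either program contains the atoms settled in the original program and none of the forbidden ones. The deletions are therefore simplifications relative to any two such sets. By Lemma 1 they preserve the answer sets and $\sqsubseteq$. This argument applies to all LPODs.

Now let $\sigma$ satisfy the four postulates, and let $P$ be constraint-free. By Lemma 5, $Y\sqsubset_P X$ implies $Y<_P X$.

Conversely, let $Y<_P X$. By Lemma 6, $Y\sqsubseteq_P X$. Suppose that also $X\sqsubseteq_P Y$. By Lemma 2(1), every ordered rule applicable in $X$ is tied, so $\mathit{skip}(X)\cap Y=\emptyset$. By Lemma 4(1), $X$ is preferred under some constraints that leave only $X$ and $Y$. This contradicts $Y<_P X$. Hence $Y\sqsubset_P X$.

Thus $<_P$ equals $\sqsubset_P$. Every program is the union of a constraint-free program and a set of constraints, so (O) gives $\sigma=\delta$. ∎

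**Proof of Proposition 1.** The Pareto semantics violates only (U). The semantics $\sigma(P)=\mathit{AS}(P)$ violates only (I).

For (O), let $Y$ beat $X$ if some common rule favours $Y$ and none favours $X$, and select the unbeaten answer sets. Postulate (I) is immediate. Postulates (S) and (U) hold because simplifications preserve which rules are common and which answer set they favour. This semantics selects the red BMW in Example 3, so it differs from $\delta$. By Theorem 1 it violates (O).

For (S), define for each answer set $X$ the sets $X_0=\emptyset$ and
$$X_{k+1}=\{\mathit{ch}_X(R)\mid \mathit{neg}(R)=\emptyset,\ \mathit{pos}(R)\subseteq X_k\}.$$
Call the rules used in this step the $k$-th *round* of $X$. Two answer sets have the same rounds up to and including the first round that contains an untied rule. Let $Y$ beat $X$ if such a round exists and none of its rules favours $X$. Again select the unbeaten answer sets.

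This is a lexicographic comparison of rounds by the Pareto order, so (O) holds. Deleting forbidden options changes neither the sets $X_k$ nor which answer set a rule favours, so (U) holds. For (I), an ideal answer set is never beaten. Moreover, an induction on stages gives $X\cap\Lambda\subseteq\bigcup_k X_k$ for any base $\Lambda$. So every ordered rule applicable in $X$ belongs to some round, which gives the second half of (I).

Finally, in the program $\{p.\ \ a\times b.\ \ c\times d\leftarrow p.\}$, the answer set $\{p,a,d\}$ beats $\{p,b,c\}$. These two are incomparable under $\sqsubset$. By Theorem 1, (S) fails. ∎

## Appendix B Proofs of Section 6

**Proof of Theorem 2.** (1) Consider the three stratified programs
$$\begin{array}{lll}P_0:&a\times c\leftarrow\mathit{not}\ d.&e\times f\leftarrow\mathit{not}\ b.\\ P_1:&a\times b\times c\leftarrow\mathit{not}\ d.\quad&e\times f\leftarrow\mathit{not}\ b.\\ P_2:&a\times c\leftarrow\mathit{not}\ d.&e\times d\times f\leftarrow\mathit{not}\ b.\end{array}$$
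The sets $Y=\{a,f\}$ and $X=\{c,e\}$ are answer sets of all three. Relative to them, $P_0$ is a head simplification of both $P_1$ and $P_2$.

In $P_1$ the set $\{b\}$ is an answer set, with $\mathit{skip}(Y)=\{e\}$ and $\mathit{skip}(\{b\})=\{a\}$. The first rule favours $Y$ over $\{b\}$, and $\{b\}$ over $X$. So $Y\rightsquigarrow\{b\}\rightsquigarrow X$. Lemma 4, transitivity and Lemma 3 give $Y<_{P_0}X$.

In $P_2$ the set $\{d\}$ is an answer set, with $\mathit{skip}(X)=\{a\}$ and $\mathit{skip}(\{d\})=\{e\}$. The second rule gives $X\rightsquigarrow\{d\}\rightsquigarrow Y$. Hence $X<_{P_0}Y$, a contradiction.

(2) Let $P$ consist of the six rules $A\leftarrow\mathit{not}\ B$, for distinct $A,B\in\{p,q,r\}$, together with
$$x\times y\leftarrow p.\qquad y\times z\leftarrow q.\qquad z\times x\leftarrow r.$$
The sets $X=\{r,p,x\}$, $Y=\{p,q,y\}$ and $Z=\{q,r,z\}$ are answer sets, with
$$\mathit{skip}(X)=\{z\},\qquad\mathit{skip}(Y)=\{x\},\qquad\mathit{skip}(Z)=\{y\}.$$
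The three ordered rules favour, respectively, $X$ over $Y$, $Y$ over $Z$, and $Z$ over $X$. So $X\rightsquigarrow Y\rightsquigarrow Z\rightsquigarrow X$. By Lemma 4(2), any relation $<_P$ that determines $\sigma$ as in (O⁻) has a cycle. ∎

*Remark.* The six rules in part (2) can be replaced by the disjunctive facts $p\vee q$, $q\vee r$ and $r\vee p$, if answer sets are taken to be minimal models of the reduct and disjunctive facts always have degree 1. The same three answer sets arise, and the deletions in the proof of Lemma 4 preserve the pair being compared. So the cycle also occurs with classical disjunction and no default negation outside constraints.

**Proof of Proposition 2.** Let $\lambda$ be a stratification of $P$, and suppose
$$X_1\sqsubseteq_P X_2\sqsubseteq_P\cdots\sqsubseteq_P X_t\sqsubseteq_P X_{t+1}=X_1.$$
Let $G$ be the intersection of the cores $H_P(X_j,X_{j+1})$. It is contained in every $X_j$. We show that every atom $C$ of every $X_i$ belongs to $G$. The induction is on $\lambda(C)$ and, within a level, on the stage of $C$ in $P^{X_i}$.

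Suppose $C$ is first derived through $R$. By the induction hypothesis, $\mathit{pos}(R)\subseteq G$. An atom of $\mathit{neg}(R)$ has a lower level than $C$. If it belonged to some $X_j$, it would belong to $G\subseteq X_i$, which is impossible. So $R$ is reached for every consecutive pair. Its degree never decreases around the cycle, and is therefore constant. Hence $R$ is tied for every consecutive pair, with choice $C$, and $C\in G$.

All the $X_j$ are thus equal. So $\sqsubset_P$ is acyclic, which gives (O⁻), and $\sqsubseteq_P$ is antisymmetric. An ideal $Y$ satisfies $Y\sqsubseteq_P X$ for all answer sets $X$, hence $Y\sqsubset_P X$ whenever $X\ne Y$. This gives (I). Postulates (S) and (U) were verified for all LPODs in the proof of Theorem 1. ∎

## Appendix C Proofs of Section 7

**Proof of Theorem 3(1).** Suppose $\sigma$ is such a semantics, and write $M(P,X)$ for the unique label of $X$. Then (O) holds, with $Y<_P X$ iff $M(P,Y)\lhd M(P,X)$. By Theorem 1,
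$$M(P,Y)\lhd M(P,X)\quad\text{iff}\quad Y\sqsubset_P X.\tag{C1}$$
We construct two programs that must give the same labels to two answer sets, but order them differently.

Let $G=\mathbb F_2^3$, with basis $e_1,e_2,e_3$. Take atoms $s,t$ and $a_v,b_v,c_v$ for $v\in G$. For $D\subseteq G$, let $P_D$ consist of the rules
$$a_v\times b_v\times c_v.\quad(v\in G)\qquad\qquad s\times t\leftarrow b_v,\,b_{v+d}.\quad(v\in G,\ d\in D)$$
Put $D_1=\{e_1,e_2\}$ and $D_2=\{e_3,\,e_1+e_2\}$. Consider the subspaces $E=\langle e_2,e_3\rangle$ and $E'=\langle e_1,e_3\rangle$, and the sets
$$\begin{aligned}X&=\{b_v\mid v\in E\}\cup\{c_v\mid v\notin E\}\cup\{s\},\\ Y&=\{b_v\mid v\in E'\}\cup\{a_v\mid v\notin E'\}\cup\{t\}.\end{aligned}$$
Each $D_j$ meets both $E$ and $E'$. So in each of $P_{D_1},P_{D_2}$, some rule with head $s\times t$ is applicable in $X$, and some such rule is applicable in $Y$. It follows that $X$ and $Y$ are answer sets of both programs.

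*The orders differ.* The fact for $v$ is tied if $v\in E\cap E'=\{0,e_3\}$, and favours $Y$ otherwise. A common rule with head $s\times t$ favours $X$. So in both programs the core is $\{b_0,b_{e_3}\}$. Since $e_3\notin D_1$, no rule with head $s\times t$ is reached in $P_{D_1}$, and $Y\sqsubset X$ holds there. Since $e_3\in D_2$, such a rule is reached in $P_{D_2}$, and $Y\sqsubset X$ fails there.

*The labels agree.* An affine bijection $v\mapsto Lv+w$ of $G$ induces a renaming, which acts on the subscripts and fixes $s$ and $t$. It carries $P_D$ to $P_{L(D)}$.

Translations by elements of $E$ fix both $P_{D_1}$ and $X$. By condition 1 of Definition 8, they fix the unique label $M(P_{D_1},X)$. They act transitively on $E$ and on $G\setminus E$. So the values of this label at $a_v$, at $b_v$ and at $c_v$ depend only on whether $v\in E$.

The linear bijection
$$e_1\mapsto e_1+e_2,\qquad e_2\mapsto e_3,\qquad e_3\mapsto e_2$$
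preserves $E$ and carries $D_1$ to $D_2$. The induced renaming $\pi$ therefore fixes $X$, and
$$M(P_{D_2},X)=M(P_{D_1},X)\circ\pi^{-1}=M(P_{D_1},X).$$
The same argument applies to $Y$, using translations by $E'$ and the linear bijection
$$e_1\mapsto e_3,\qquad e_2\mapsto e_1+e_2,\qquad e_3\mapsto e_1,$$
which preserves $E'$ and carries $D_1$ to $D_2$. It gives $M(P_{D_2},Y)=M(P_{D_1},Y)$. This contradicts (C1). ∎

**Proof of Theorem 3(2).** Suppose $\sigma$ is such a semantics. Let $L_n$ be the program
$$\begin{array}{ll}a_1\times z_1\times b_1.&\\ a_{i+1}\times z_{i+1}\times b_{i+1}\leftarrow a_i.\quad&(1\le i<n)\\ a_{i+1}\times z_{i+1}\times b_{i+1}\leftarrow b_i.&(1\le i<n)\end{array}$$
and let $\Sigma$ be its set of $3n$ atoms.

*A long chain.* Consider the words in $\{a,b\}^n$, together with the words $wz$ where $w\in\{a,b\}^j$ and $0\le j<n$. There are $2^{n+1}-1$ of them, and none is a prefix of another. Subscripting each letter by its position turns a word into an answer set of $L_n$. In this answer set exactly one rule is applicable for each position of the word, and no other rule is applicable.

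Order the words lexicographically, with $a<z<b$. Let $Y$ immediately precede $X$, and suppose they first differ at position $i$, after a common prefix $w$. Their letters there cannot be $a$ and $b$, since $wz$ would then lie between them. So one of the two words ends with $z$ at position $i$.

The rule for position $i$ is common and favours $Y$. Moreover, $\mathit{skip}(Y)\cap X=\emptyset$. Before position $i$ the two sets have the same atoms. At position $i$ the atom of $X$ comes after that of $Y$. Beyond position $i$, either $X$ has no atoms or $Y$ has no applicable rules. Hence $Y\rightsquigarrow X$ in $L_n$. Likewise $\pi Y\rightsquigarrow\pi X$ in $\pi L_n$, for every permutation $\pi$ of $\Sigma$.

*A bound on its length.* For $M\in V^\Sigma$, let $h(M)$ be the length of the longest $\lhd$-chain in the finite set $V^\Sigma$ with top element $M$. For an answer set $X$ of $L_n$, put
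$$\mu(X)=\min\{h(M)\mid M\in\mathcal M(\pi L_n,\pi X),\ \pi\text{ a permutation of }\Sigma\}.$$
Let $Y$ immediately precede $X$, and let $\pi$ and $M$ attain $\mu(X)$. By Lemma 4(2), $\pi X$ is not preferred under some constraints that leave only $\pi X$ and $\pi Y$. So no member of $\mathcal M(\pi L_n,\pi X)$ is minimal in the finite set
$$\mathcal M(\pi L_n,\pi X)\cup\mathcal M(\pi L_n,\pi Y).$$
Some minimal member $M'$ of this set satisfies $M'\lhd M$, and it must belong to $\mathcal M(\pi L_n,\pi Y)$. Thus $\mu(Y)\le h(M')<h(M)=\mu(X)$. Consequently $\mu$ takes at least $2^{n+1}-1$ values.

By condition 1 of Definition 8, the labels over which $\mu(X)$ is minimized form a union of orbits of $V^\Sigma$ under the permutations of $\Sigma$. So each value of $\mu$ is the minimum of $h$ on some orbit. An orbit is determined by how many atoms receive each truth value. Hence
$$2^{n+1}-1\le(3n+1)^{|V|},$$
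which fails for large $n$. ∎

**Proof of Theorem 4.** Under $[H,X,Y]$, the body of $R$ has value $T$ iff $\mathit{pos}(R)\subseteq H$ and $\mathit{neg}(R)\cap(X\cup Y)=\emptyset$. Equivalently, $R$ is applicable in both $X$ and $Y$, and $\mathit{pos}(R)\subseteq H$. The head has the value of its first option in $X\cup Y$, or $F^*$ if there is none. So $[H,X,Y]$ is a four-valued model iff the following holds:

> Every rule $R$ applicable in both $X$ and $Y$, with $\mathit{pos}(R)\subseteq H$, has an option in $X\cup Y$, and the first such option lies in $H\cup(Y\setminus X)$.

(1) For $H=Y=X$, the condition says that $X$ is a model of $P$. Given this, the condition for $[H,X,X]$ says that $H$ is a model of $P^X$. The set $X$ is itself a model of $P^X$. It is the least one iff no proper subset of it is a model.

(2) By (∗), the condition says two things. First, $H$ is a model of the definite program in Definition 6. Second, no common rule with positive body in $H$ favours $X$. If $Y\sqsubseteq_P X$, the core has both properties. Conversely, a set $H$ with the first property contains the core. The second property then shows that no reached rule favours $X$.

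The last assertion of the theorem follows from (1), (2) and the definition of $\delta$. ∎
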